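# Optimal Information Aggregation for Constrained Online Control

Claude

*Autonomous unpublished manuscript*

We study a central controller that minimizes Lipschitz costs with $w$ steps of prediction, under hard time-coupling constraints that it sees only through feedback from a local controller. For causally invariant constraints, Li, Chen, Sun, Wierman and Low gave a dynamic regret bound of order $T/w^{1/4}$ for Penalized Predictive Control (PPC). We determine the optimal regret in terms of both the prediction window and the size of the feedback. Under a volume bound that their proof uses implicitly, and without which their bound fails, PPC attains regret of order $T/\sqrt w$. No deterministic policy has a better leading constant, even if it knows the constraints. For scalar actions of finite resolution and $B$-bit feedback, the optimal regret is of order $T\max\{w^{-1/2},(\log\log B/\log B)^{1/2}\}$. Hence feedback of size polynomial in $w$ cannot give any polynomial rate in $w$. Finally, we remove causal invariance. For every feasible set, a suitable cost-independent feedback makes PPC minimax optimal, up to any additive error, among fully informed deterministic block policies facing Lipschitz block costs.

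CCS Concepts: • **Theory of computation** → **Online algorithms**; **Regret bounds**; *Communication complexity*.

Additional Key Words and Phrases: online control; aggregate flexibility; predictive control; minimax regret

## 1 INTRODUCTION

Many control systems divide their information between two parties. A grid operator, for instance, knows the price of electricity, while an aggregator knows which power profiles its electric vehicles can accept. Li, Chen, Sun, Wierman and Low [1] model such systems by

$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathcal X_t(\mathbf x_{<t},\mathbf u_{<t}),\qquad u_t\in\mathcal U_t(\mathbf x_{<t},\mathbf u_{<t}).\tag{1}$$

A *local controller* knows (1) and sends a density on the next $w$ actions, the maximum entropy feedback (MEF). A *central controller* knows the next $w$ costs and runs PPC, which uses the negative log-density as a penalty. The main theorem of [1] (Theorem 5.3 there) states that, for $(w,\delta,\lambda)$-causally invariant constraints and an action space of diameter $d$,

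$$\operatorname{Regret}=O\Big(dT\Big(\frac{\delta\log\lambda}{\sqrt w}+\frac{\sqrt\delta}{w^{1/4}}\Big)\Big).\tag{2}$$

This leaves three questions. What is the best dependence on $w$? Must the feedback grow exponentially with $w$, the obstacle that limits the experiments of [1] to $w\le4$? What can be guaranteed without causal invariance?

One point about (2) must be settled first. Step 3 of its proof bounds the volume of a set of feasible continuations by that of a ball of radius $d/2$. Such a set can have diameter of order $d\sqrt T$, so this step is an additional hypothesis. We write it as $\rho\le d/2$, where $\rho$ is the *volume radius* of Definition 5.2. Theorem 5.1 shows that (2) is false if $\rho$ is unrestricted.

**Contributions of this paper.** Let $L$ be the Lipschitz constant of the costs.

First, we prove that PPC attains

$$\operatorname{Regret}\le LT\min\{d,\ \delta\rho/\sqrt w\}+\varepsilon\tag{3}$$

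for any $\varepsilon>0$ (Theorem 5.3). For $\rho\le d/2$, this replaces $\sqrt\delta/w^{1/4}$ in (2) by its square. The parameter $\lambda$ disappears, along with the condition that defines it. The bound is optimal up to a constant factor among randomized policies that know the constraints. Among deterministic ones its leading constant is exact (Theorem 5.1).

Second, we determine how much feedback is needed. For scalar actions of finite resolution, regret $L\varepsilon T$ requires

$$w\gtrsim(\delta\rho/\varepsilon)^2\qquad\text{and}\qquad\log B\gtrsim(\delta\rho/\varepsilon)^2\log(d/\varepsilon),$$

where $B$ is the number of bits per step. Up to constants, these conditions also suffice (Theorem 5.2 and Corollary 5.1). The lower bound covers every summary of the remaining feasible set and every central policy, even one that knows all future costs.

Third, for an arbitrary feasible set, we construct feedback with which PPC matches the minimax regret of fully informed deterministic block policies on that set (Theorem 5.4).

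**Related work.** The MEF was introduced in [2], and [3] studies how to learn it and when PPC is optimal under further regularity conditions. To our knowledge, (2) has remained the best rate in $w$ for this model. Regret that decays exponentially in $w$ is known for model predictive control with smooth convex costs, an available model and decaying perturbation bounds [4]. Theorem 5.1 excludes such rates under causal invariance alone.

The proof of (3) is elementary. It compares trajectories block by block, as in [1] and in the analysis of fixed horizon control in [5]. The lower bound in $w$ adapts the irrevocable first action of [1, Theorem 5.1] so that causal invariance holds. The lower bound in $B$ embeds the indexing problem of asymmetric communication complexity [6] into the constraints and uses an information-theoretic direct sum in the style of [7].

A PPC penalty can also be read as a posted price. Cohen, Eden, Fiat and Jeż [8] price metrical task systems, within a constant factor, by running an online algorithm on imaginary tasks consistent with the observed choices. Theorem 5.4 combines that idea with a fixed-point argument of the kind used in calibration [9]. A lossless conversion to prices is known in the Bayesian setting of prophet inequalities [10].

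**Notation and Conventions.** We write $\mu$ for Lebesgue measure, $d_H$ for Euclidean Hausdorff distance, and $\omega_n$ for the volume of the unit ball in $\mathbb R^n$, with $\omega_0=1$. We use the standard estimates

$$\sqrt{n/(2\pi e)}\le\omega_n^{-1/n}\le\sqrt n/2.\tag{4}$$

For action sequences of equal length, $D(a,b):=\sum_t\|a_t-b_t\|_2$. The logarithm $\log$, entropy $\mathbb H$ and mutual information $\mathbb I$ are in base 2.

## 2 MODEL

Actions lie in a compact set $U\subset\mathbb R^m$ of diameter $d$. The costs $c_t:U\to\mathbb R_+$ are $L$-Lipschitz. The system (1) matters only through the nonempty Borel set $S\subseteq U^T$ of feasible action sequences, which the local controller knows.

A *history* $h$ is a prefix of an element of $S$. Let $S(h)$ be the set of its feasible continuations. Let $S_k(h)$ be the projection of $S(h)$ onto the next $k$ steps, or onto all remaining steps if there are fewer. Put $V(h):=\mu(S(h))$, with $V=1$ on complete feasible sequences and $V=0$ on sequences that are not histories.

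### 2.1 Dynamic regret

At time $t$ the central controller knows $c_1,\dots,c_{t+w-1}$. Every policy must produce a sequence $\mathbf u\in S$. Its dynamic regret on $S$ is

$$\operatorname{Regret}:=\sup_{c_1,\dots,c_T}\Big(\mathbb E\sum_{t=1}^Tc_t(u_t)-\inf_{\mathbf v\in S}\sum_{t=1}^Tc_t(v_t)\Big),$$

where the expectation is over the policy's randomness, if any. A policy is *informed* if it knows $S$.

## 3 INFORMATION AGGREGATION

### 3.1 Limited feedback information

**Definition 3.1 ($B$-bit scheme).** *At each time $t$, the local controller sends $B$ bits. They may depend arbitrarily on $S$ and $t$, but depend on past actions only through $S(\mathbf u_{<t})$. The central controller does not know $S$. It chooses $u_t$ from the messages and costs available to it. The controllers may share a random seed.*

The definition says that the feedback summarizes the remaining constraints, as the MEF does. Some restriction of this kind is necessary. Otherwise the central controller could disclose its costs in the low-order digits of an action and let the local controller solve the problem.

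### 3.2 Aggregation feedback

Fix $k\le w$ and divide the horizon into blocks of $k$ steps, the last possibly shorter. Let $k_j$ be the length of block $j$. At the start of that block, the *feedback* is a bounded, nonzero function $p(\cdot\mid h)\ge0$ that vanishes outside $S_k(h)$.

**Definition 3.2 (Covering feedback).** *The feedback is $(r,M)$-covering at $h$ if, for every $x\in S_k(h)$, there is $y$ with*

$$D(x,y)\le rk_j\qquad\text{and}\qquad p(y\mid h)\ge e^{-M}\sup p(\cdot\mid h).$$

EXAMPLE 1 (NET FEEDBACK). The uniform distribution on a finite $rk_j$-net of $S_k(h)$ is $(r,0)$-covering. It exists for every $S$ and every $r>0$.

EXAMPLE 2 (GRID FEEDBACK). A finite set $G\subseteq U$ *resolves $S$ within $r$* if, for all $h$ and $k$, every $x\in S_k(h)$ is within distance $r$, at each step, of a point of $S_k(h)$ with all entries in $G$. The uniform distribution on these grid points is $(r,0)$-covering. If both controllers know $G$, it can be sent as an indicator vector of at most $|G|^k$ bits, in accordance with Definition 3.1.

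EXAMPLE 3 (MEF). If $\mu(S)>0$, the MEF is $p(a\mid h)=V(h,a)/V(h)$ [1, Lemma 1]. Appendix B.3 determines covering parameters for it.

## 4 PENALIZED PREDICTIVE CONTROL VIA AGGREGATE FEEDBACK

### 4.1 Algorithm

Write $u^j$ for the actions in block $j$ and $C_j$ for the total cost of that block. The function $C_j$ is $L$-Lipschitz for $D$. Given $\beta>0$ and the current history $h$, PPC [1] plays

$$u^j\in\arg\min_{a:\,p(a\mid h)>0}\ \big\{C_j(a)-\beta\ln p(a\mid h)\big\}.\tag{5}$$

Ties are broken arbitrarily. A minimizer exists when $p$ has finite support. Solving (5) only to accuracy $\xi$ adds $\xi$ per block to our bounds.

### 4.2 Key idea: what the penalized choice implies

Covering feedback makes PPC nearly optimal within each block.

LEMMA 1. *If the feedback is $(r,M)$-covering at $h$, then $C_j(u^j)\le\inf_{S_k(h)}C_j+Lrk_j+\beta M$.*

PROOF. Given $x\in S_k(h)$, take $y$ from Definition 3.2. By (5), $C_j(u^j)\le C_j(y)+\beta M\le C_j(x)+Lrk_j+\beta M$. ∎

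The choice also bounds the loss against every block, feasible or not, by a quantity that the local controller can compute. For a finitely supported probability vector $p$, define the $L$-Lipschitz function

$$E_p(x):=\max_{b:\,p(b)>0}\{\beta\ln p(b)-L\,D(b,x)\}.$$

LEMMA 2. *If PPC chooses $a$ under feedback $p$, then $C_j(a)-C_j(x)\le E_p(a)-E_p(x)$ for all $x\in U^{k_j}$.*

PROOF. For every $b$ in the support of $p$,

$$C_j(x)\ge C_j(b)-LD(b,x)\ge C_j(a)-\beta\ln p(a)+\beta\ln p(b)-LD(b,x).$$

Maximize over $b$ and use $\beta\ln p(a)\le E_p(a)$. ∎

## 5 RESULTS

The hard instances are constructed in Appendix A, and the theorems are proved in Appendix B.

### 5.1 Feasibility

Since $p(\cdot\mid h)$ vanishes outside $S_k(h)$, each choice (5) extends a history to a history. PPC therefore always produces $\mathbf u\in S$.

### 5.2 Causally invariant safety constraints

Let $n_t:=m(T-t)$, and let $\bar V_t$ be the supremum of $V$ over histories of length $t$.

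**Definition 5.1 (Causal invariance [1]).** *The set $S$ is $(w,\delta,\lambda)$-causally invariant if all histories $h,h'$ of the same length $t\ge1$ satisfy*

$$d_H\big(S_w(h),S_w(h')\big)\le\delta\Big(\frac{|V(h)-V(h')|}{\omega_{n_t}}\Big)^{1/n_t}\qquad(t<T),\tag{C1}$$

$$\frac{V(h)}{\bar V_t}\le\lambda\Big(\frac{\sup_{a\in S_w(h)}V(h,a)}{\bar V_{t+w}}\Big)^{\frac{T-t}{T-t-w}}\qquad(t+w<T).\tag{C2}$$

**Definition 5.2 (Volume radius).** *The set $S$ has volume radius at most $\rho$ if $V(h)\le\omega_{n_t}\rho^{n_t}$ for every history $h$ of length $1\le t<T$.*

By the isodiametric inequality, $\rho=d\sqrt T/2$ is always valid, so we assume $0<\rho\le d\sqrt T/2$. For the inventory constraint $\sum_t\|u_t\|_2^2\le\gamma$ of [1], one may take $\rho=\sqrt\gamma$.

Let $\mathcal S(w,\delta,\rho)$ be the class of $(w,\delta,1)$-causally invariant subsets of $[0,d]^T$ with volume radius at most $\rho$.

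### 5.3 Two fundamental limits

The first limit comes from the prediction window.

THEOREM 5.1 (LIMIT OF PREDICTION).

*(a) If $T\ge4w$, there is $S\in\mathcal S(w,\delta,\rho)$ on which every randomized informed policy has*

$$\operatorname{Regret}\ge\frac{LT}{50}\min\Big\{d,\frac{\delta\rho}{\sqrt w}\Big\}.$$

*(b) Suppose $T\ge w+2$, $\rho\le d/2$ and $\delta\rho/\sqrt w\le d/5$. For every $\eta>0$, there is $S\in\mathcal S(w,\delta,\rho)$ on which every deterministic informed policy has*

$$\operatorname{Regret}\ge(1-\eta)\,L(T-w-1)\frac{\delta\rho}{\sqrt w}.$$

*Both bounds hold with affine costs.*

Taking $\delta=1$ and $\rho=d\sqrt T/2$ in (a) gives a $(w,1,1)$-causally invariant set with regret at least $LdT/50$, whenever $w\le T/4$. Thus (2) needs a bound on $\rho$.

The second limit comes from aggregation. It holds even for $w=T$, where informed policies have arbitrarily small regret.

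THEOREM 5.2 (LIMIT OF AGGREGATION). *Let $Q\ge256$ and $k\ge6$ be integers, and put $s=d/Q$. Suppose that*

$$s\sqrt{k+1}\le\delta\rho/12,\qquad w\ge2k+2,\qquad T\ge4(k+2)\log(2Q).$$

*If $B\le Q^{k/8}$, then every $B$-bit scheme has $\operatorname{Regret}\ge LsT/100$ on some $S\in\mathcal S(w,\delta,\rho)$. This holds with convex costs, even if all of them are revealed at time 1.*

### 5.4 Bounding the dynamic regret of PPC

THEOREM 5.3 (UPPER BOUND ON REGRET). *Suppose that $S\subseteq U^T$ satisfies (C1) and has volume radius at most $\rho$. Run PPC with block length $k\le w$ and feedback that is $(r,M)$-covering at every history reached. Then*

$$\operatorname{Regret}\le LT\Big(\min\Big\{d,\frac{\delta\rho}{\sqrt k}\Big\}+r\Big)+\beta M\Big\lceil\frac Tk\Big\rceil.\tag{6}$$

*In particular, for $k=w$ and any $\varepsilon>0$, the bound (3) holds in each of the following cases:*

1. *Net feedback with $r=\varepsilon/(LT)$ and any $\beta$.*
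2. *The MEF with a sufficiently small fixed $\beta$, if $S$ is a convex body.*
3. *The MEF with $\beta$ computed from the feedback in each block, if $\mu(S)>0$ and $\{a:V(h,a)>0\}$ is dense in $S_w(h)$ whenever $V(h)>0$.*

With grid feedback, PPC meets both limits at once.

COROLLARY 5.1 (OPTIMAL TRADE-OFF). *There is an absolute constant $c>0$ with the following property. Fix $d,\delta,\rho$, let $\varepsilon>0$ be sufficiently small, and put $k_\varepsilon=\lceil(2\delta\rho/\varepsilon)^2\rceil$. There is a uniform grid $G$ of at most $3d/\varepsilon$ points such that, on the sets in $\mathcal S(w,\delta,\rho)$ that $G$ resolves within $\varepsilon/2$:*

1. *If $w\ge k_\varepsilon$ and $B\ge(3d/\varepsilon)^{k_\varepsilon}$, then PPC with grid feedback is a $B$-bit scheme with regret at most $L\varepsilon T$.*
2. *If $w\le ck_\varepsilon$ or $B\le(d/\varepsilon)^{ck_\varepsilon}$, then for all large $T$ every $B$-bit scheme has regret greater than $L\varepsilon T$ on one of these sets.*

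Solving for $\varepsilon$ with $L,d,\delta,\rho$ fixed, the optimal regret per step is of order

$$\max\Big\{\frac1{\sqrt w},\ \sqrt{\frac{\log\log B}{\log B}}\Big\}.$$

If $B$ is polynomial in $w$, this decays more slowly than every power of $w$. Compact feedback therefore requires structure beyond causal invariance.

### 5.5 Arbitrary safety constraints

In this subsection, each $C_j$ may be any nonnegative function on $U^{k_j}$ that is $L$-Lipschitz for $D$. This includes the costs of Section 2. An *informed block policy* knows $S$ and chooses $u^j$ deterministically from $C_1,\dots,C_j$. Let $R^*(S,k)$ be the infimum of the regret of such policies against these costs.

THEOREM 5.4 (LOSSLESS AGGREGATION). *For every nonempty $S\subseteq U^T$, every block length $k$ and all $\beta,\varepsilon>0$, there is finitely supported feedback, depending only on $S$ and past actions, with which PPC has*

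$$\operatorname{Regret}\le R^*(S,k)+\varepsilon.$$

No feedback does better than $R^*(S,k)$ against these costs, since PPC with fixed feedback is itself an informed block policy. For $k=w=1$, the benchmark is exactly the deterministic full-information minimax regret in the model of [1]. Under (C1), the proof of Theorem 5.3 gives $R^*(S,w)\le LT\min\{d,\delta\rho/\sqrt w\}$. So this feedback retains (3) and also adapts to easier feasible sets.

## 6 CONCLUDING REMARKS AND FUTURE DIRECTIONS

Under causal invariance with bounded volume radius, the optimal regret is of order $T/\sqrt w$, and attaining it takes feedback of size $w^{\Theta(w)}$.

Several questions remain. Our lower bounds use scalar actions and do not determine how the feedback size must depend on $m$. The sets in Theorem 5.2 are not convex, and convex sets may admit shorter messages. Theorem 5.4 is an existence result and gives no efficient construction. For $w>1$, it also does not compare PPC, set by set, with sliding-window policies that face only the costs of Section 2.

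## APPENDIX

## A TWO FAMILIES OF CAUSALLY INVARIANT CONSTRAINTS

Let $U=[0,d]$, let $\Delta=d/F$ for an even integer $F$, and let $G=\{0,\Delta,\dots,d-\Delta\}$. For multiples $x<y$ of $\Delta$ in $[0,d]$ and $0<\alpha\le y-x$, define the *comb*

$$K(x,y;\alpha):=\bigcup_{g\in G\cap[x,y)}\Big[g,\ g+\frac{\alpha\Delta}{y-x}\Big).$$

It has measure $\alpha$ and is closed under rounding down to $G$. All safety sets below are combs determined by past actions. They are Borel and have positive measure, as [1] requires.

### A.1 Two lanes

Fix a positive multiple $s<d$ of $\Delta$, a time $\tau$ with $w<\tau\le T$, and $\kappa\in(0,1)$. Fix also $\alpha_2,\dots,\alpha_T\in(0,d]$ with $\alpha_t\le d-s$ for $t\le\tau$.

The first action $u_1\in[0,d)$ selects lane 0 if $u_1<d/2$, and lane 1 otherwise. For $2\le t\le\tau$, the safety set is $K(0,d-s;\alpha_t)$ in lane 0 and $K(s,d;\kappa\alpha_t)$ in lane 1. For $t>\tau$ it is $K(0,d;\alpha_t)$ in both lanes. Put

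$$\rho_t:=\Big(\omega_{T-t}^{-1}\prod_{i>t}\alpha_i\Big)^{1/(T-t)}.$$

LEMMA 3. *Suppose that $(s+\Delta)\sqrt w\le(1-\kappa)\delta\rho_t$ for $1\le t<\tau$. Then this set is $(w,\delta,1)$-causally invariant, has volume radius at most $\max_t\rho_t$, and is resolved by $G$ within $\Delta$. Every deterministic informed policy has regret at least $L(s-\Delta)(\tau-w)$ on it. Every randomized one has at least half this regret.*

PROOF. A history of length $t$ has volume $\omega_{T-t}\rho_t^{T-t}$ in lane 0, and $\kappa^{(\tau-t)_+}$ times that in lane 1. This gives the volume radius. Rounding down to $G$ preserves the lane and feasibility, which gives the resolution.

For (C1), only histories in different lanes with $t<\tau$ matter. At each step, every point of either safety set is within $s+\Delta$ of the other set. So the left side is at most $(s+\Delta)\sqrt w$. The right side is $\delta\rho_t(1-\kappa^{\tau-t})^{1/(T-t)}\ge(1-\kappa)\delta\rho_t$.

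In lane 0, both sides of (C2) equal 1. In lane 1, (C2) holds with $\lambda=1$ because $(\tau-t)_+/(T-t)$ is nonincreasing in $t$.

Consider two cost sequences that vanish outside $w<t\le\tau$. On that interval, the first is $c_t(x)=Lx$ and the second is $c_t(x)=L(d-x)$. Under the first, lane 1 pays at least $Ls$ per step and lane 0 can pay zero. Under the second, lane 0 pays at least $Ls$ per step and lane 1 can pay $L\Delta$.

The law of $u_1$ is the same under both sequences. Under one of them, the policy therefore takes the wrong lane with probability at least $1/2$, or with certainty if it is deterministic. A feasible sequence never has negative regret, so the claim follows. ∎

### A.2 Keys and addresses

Take the parameters of Theorem 5.2, and set $\Delta=s/256$, $\alpha=\rho/\sqrt T\le d/2$ and $\Sigma=\{0,\dots,Q-1\}$.

The number of vectors in $\mathbb Z^k$ with $\ell_1$ norm below $2k$ is at most $2^{2k}(\sum_{i\in\mathbb Z}2^{-|i|})^k=12^k$. Greedy selection therefore gives a code $\mathcal Z\subseteq\Sigma^k$ with pairwise $\ell_1$ distances at least $2k$ and size

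$$N\ge(Q/12)^k\ge Q^{k/2}.$$

The horizon begins with $J=\lfloor T/(4k+4)\rfloor\ge T/(8k+8)$ *rounds* of $2k+2$ steps each. They end by time $T/2$. Round $j$ has a table $\phi_j:\mathcal Z\to\Sigma$ and three phases.

1. **Key and address ($k+1$ steps).** The safety set is $K(0,d;\alpha)$. An action $u$ has *digit* $\lfloor u/s\rfloor$. Write $y=(y_0,\dots,y_k)$ for the digits played, and call $y_0$ the *key*. The round is *unlocked* if $y_{1:k}\in\mathcal Z$ and $y_0=\phi_j(y_{1:k})$.
2. **Reward ($k$ steps).** The safety set is $K(0,d;\alpha)$ if the round is unlocked, and $K(s,d;\alpha)$ otherwise.
3. **Tag (one step).** The safety set is $K(0,d;\theta(y)\alpha)$, where $\theta(y)=\frac12+\sum_{i=0}^ky_i(2Q)^{-i-1}\in[\frac12,1)$.

After the last round, the safety set is $K(0,d;\alpha)$. Call the resulting feasible set $S_\phi$. The tag gives different volumes to histories with different futures, as (C1) demands.

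LEMMA 4. *For every choice of tables, $S_\phi\in\mathcal S(w,\delta,\rho)$, and $G$ resolves $S_\phi$ within $\Delta$.*

PROOF. Rounding down to $G$ preserves digits and feasibility. A history with $n$ steps remaining has $V\le\alpha^n$, so (4) bounds the volume radius by $\rho$.

The set $S_\phi(h)$ depends on $h$ only through its length and the digits of the round in progress. Since $w\ge2k+2$, any history of length $t$ can finish its round and then copy any other history up to time $t+w$. The right side of (C2) is thus $\lambda$, and (C2) holds with $\lambda=1$.

For (C1), it suffices to consider $h,h'$ that end inside round $j$ with different digits. Then $n=T-t\ge T/2$. To turn a continuation of $h$ into one of $h'$, move each remaining reward or tag action of round $j$ to a nearest grid point allowed for $h'$, and keep all other actions. At most $k+1$ actions move, each by at most $s$. Hence

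$$d_H\big(S_w(h),S_w(h')\big)\le s\sqrt{k+1}\le\delta\rho/12.$$

Every digit occupies measure $\alpha/Q$, and both reward sets have measure $\alpha$. Taking expectations over uniform digits,

$$V(h)=\alpha^n\,(\mathbb E\theta)^{J-j}\ \mathbb E[\theta(y)\mid\text{digits of }h\text{ in round }j].$$

Suppose the digits of $h$ and $h'$ first differ at position $i$. All later positions together contribute less than $\frac12(2Q)^{-i-1}$ to $\theta$. The two conditional expectations therefore differ by at least $\frac12(2Q)^{-i-1}\ge(2Q)^{-k-2}$. Since $J\le n/2$ and $(k+2)\log(2Q)\le n/2$,

$$|V(h)-V(h')|\ge\alpha^n2^{-J}(2Q)^{-k-2}\ge(\alpha/2)^n.$$

By (4), the right side of (C1) is at least $\delta\rho/(2\sqrt{4\pi e})\ge\delta\rho/12$. ∎

## B PROOFS

### B.1 Proof of Theorem 5.1

(a) In Lemma 3 take $\alpha_t=\rho/\sqrt T\le d/2$, $\tau=\lceil T/2\rceil$ and $\kappa=1/50$. By (4), $\rho_t\le\rho$ for all $t$. For $t<\tau$ we also have $(1-\kappa)\rho_t\ge0.98\rho/\sqrt{4\pi e}\ge\rho/6$. The lemma thus applies whenever

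$$s\le d/2\qquad\text{and}\qquad(s+\Delta)\sqrt w\le\delta\rho/6.\tag{B.1}$$

Since $\tau-w\ge T/4$, every randomized informed policy has regret at least $L(s-\Delta)T/8$. As $\Delta\to0$, we can let $s$ approach $\min\{d/2,\delta\rho/(6\sqrt w)\}\ge\frac16\min\{d,\delta\rho/\sqrt w\}$. The claim follows because $1/48>1/50$.

(b) Take $\alpha_t=\rho\,\omega_{T-t+1}/\omega_{T-t}$ and $\tau=T-1$. The product telescopes, so $\rho_t=\rho$ for all $t$.

The ratio $\omega_i/\omega_{i-1}=\int_{-1}^1(1-x^2)^{(i-1)/2}dx$ equals 2 for $i=1$ and is at most $\pi/2$ for $i\ge2$. Hence $\alpha_T\le d$, and $\alpha_t\le\pi d/4<4d/5$ for $t<T$. Lemma 3 applies whenever $s+\Delta\le(1-\kappa)\delta\rho/\sqrt w$, because then $s\le d/5$. Choose $\kappa$ and $\Delta$ small enough that we can take $s-\Delta\ge(1-\eta)\delta\rho/\sqrt w$. ∎

### B.2 Proof of Theorem 5.2

We use the sets $S_\phi$ of Lemma 4. The local controller holds the tables, while the costs determine which entries matter. Short messages describe few entries, and the central controller can point to a future entry only by losing a round.

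**Step 1. Define a random instance.** Choose all table entries independently and uniformly from $\Sigma$. Independently, choose addresses $Z_1,\dots,Z_J$ independently and uniformly from $\mathcal Z$. In round $j$, the cost is $L|x-sZ_{j,i}|$ at address step $i\in\{1,\dots,k\}$, and $Lx$ at every reward step. All other costs are zero.

The offline optimum is zero: play $s\phi_j(Z_j)$, then $sZ_j$, then zeros. It therefore suffices to bound the scheme's expected cost on this random instance. By conditioning on the seed, we may assume the scheme is deterministic.

Round $j$ is *won* if its digits are $(\phi_j(Z_j),Z_j)$, and *lost* otherwise. A lost round costs at least $Lsk$. Indeed, if it is not unlocked, every reward step costs at least $Ls$. If it is unlocked with a codeword $z\ne Z_j$, the address steps cost at least $Ls(\|z-Z_j\|_1-k)\ge Lsk$.

Let $\ell$ be the expected fraction of lost rounds. We show that $\ell\ge1/10$.

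**Step 2. Reduce winning to knowing a table entry.** Let $\Pi_j$ consist of the digits of all earlier rounds and all messages up to and including the key step of round $j$.

Each message is a function of the time, the tables $\phi$, and the digits already played in the current round. Each digit is a function of $Z=(Z_1,\dots,Z_J)$ and the messages received. The event $\{\Pi_j=\pi\}$ is therefore the intersection of an event about $\phi$ and an event about $Z$. It follows that $\phi$ and $Z$ are independent given $\Pi_j$.

Define

$$A_j(\pi):=\Big\{z\in\mathcal Z:\ \max_{y\in\Sigma}\mathbb P[\phi_j(z)=y\mid\Pi_j=\pi]>\tfrac14\Big\}.$$

The key played in round $j$ is a function of $(\Pi_j,Z)$. Conditional independence gives $\mathbb P[\text{round }j\text{ is won}]\le\frac14+\mathbb P[Z_j\in A_j(\Pi_j)]$. Thus

$$1-\ell\le\tfrac14+\bar p,\qquad\text{where }\ \bar p:=\frac1J\sum_j\mathbb P[Z_j\in A_j(\Pi_j)].\tag{B.2}$$

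**Step 3. Bound the information about the tables.** For $z\in A_j(\pi)$, the conditional entropy of $\phi_j(z)$ is at most $1+\frac34\log Q\le\log Q-1$. Subadditivity of entropy gives $\mathbb H(\phi_j\mid\Pi_j=\pi)\le N\log Q-|A_j(\pi)|$. Hence $\mathbb E|A_j(\Pi_j)|\le\mathbb I(\phi_j;\Pi_j)$.

Let $W$ be the string of all messages. Each $\Pi_j$ is a function of $(W,Z)$. Since the tables are independent of each other and of $Z$,

$$\sum_j\mathbb I(\phi_j;\Pi_j)\le\mathbb I(\phi;W,Z)=\mathbb I(\phi;W\mid Z)\le TB.$$

Also $T/J\le8k+8\le2^k\le Q^{k/8}$. Consequently

$$\bar q:=\frac1J\sum_j\frac{\mathbb E|A_j(\Pi_j)|}{N}\le\frac{TB}{JN}\le Q^{-k/4}.\tag{B.3}$$

**Step 4. Bound the information about the addresses.** Let $\Lambda$ record which rounds are lost and the digits played in them. Then $\mathbb H(\Lambda)\le J(1+\ell(k+1)\log Q)$.

The digits of a won round $i$ are determined by $\phi$ and $Z_i$. Hence $\Pi_j$ is a function of $(\phi,Z_{<j},\Lambda)$. As $Z_j$ is independent of $(\phi,Z_{<j})$, the chain rule gives

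$$\sum_j\mathbb I(Z_j;\Pi_j)\le\sum_j\mathbb I(Z_j;\Lambda\mid\phi,Z_{<j})=\mathbb I(Z;\Lambda\mid\phi)\le J\big(1+\ell(k+1)\log Q\big).\tag{B.4}$$

**Step 5. Bound the dynamic regret.** Choose $j$ uniformly. Compare the law of $(j,Z_j,\Pi_j)$ with the law obtained by resampling $Z_j$ independently. Their relative entropy is $\frac1J\sum_j\mathbb I(Z_j;\Pi_j)$.

The event $\{Z_j\in A_j(\Pi_j)\}$ has probability $\bar p$ under the first law and $\bar q$ under the second. If $\bar q=0$, then $\bar p=0$. Otherwise, data processing shows that the relative entropy is at least $\bar p\log(1/\bar q)-1$. In either case, (B.3) and (B.4), with $k\ge6$ and $\log Q\ge8$, give

$$\bar p\le\frac{2+\ell(k+1)\log Q}{(k/4)\log Q}\le\frac16+\frac{14}3\ell.$$

Together with (B.2), this yields $\ell\ge7/68>1/10$. The expected regret is at least

$$\frac{LskJ}{10}\ge\frac{LsTk}{80(k+1)}\ge\frac{LsT}{100}.\qquad∎$$

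### B.3 Proof of Theorem 5.3

Fix $\mathbf v\in S$ and a block $j\ge2$. Let $h$ and $h'$ be the histories of $\mathbf u$ and $\mathbf v$ before this block, of common length $t$. Both volumes lie in $[0,\omega_{n_t}\rho^{n_t}]$, so the right side of (C1) is at most $\delta\rho$. Projection does not increase distances, so $d_H(S_k(h),S_k(h'))\le\delta\rho$.

Since $v^j\in S_k(h')$, the Cauchy–Schwarz inequality gives

$$\inf_{x\in S_k(h)}D(x,v^j)\le\min\{dk,\delta\rho\sqrt k\}.$$

For $j=1$ this infimum is zero. By Lemma 1,

$$C_j(u^j)-C_j(v^j)\le\mathbf 1_{\{j\ge2\}}\,Lk\min\{d,\delta\rho/\sqrt k\}+Lrk_j+\beta M.$$

Summing over $j$ and using $(\lceil T/k\rceil-1)k\le T$ proves (6). Case 1 follows at once.

For case 2, every history reached has $V(h)>0$, by induction. Choose $a$ with $V(h,a)\ge e^{-1}\sup V(h,\cdot)$. Given $x\in S_k(h)$ and $\vartheta\in(0,1)$, put $y=(1-\vartheta)x+\vartheta a$. By convexity, $S(h,y)$ contains a translate of $\vartheta S(h,a)$, so $V(h,y)\ge\vartheta^{mT}V(h,a)$. The MEF is therefore $(\vartheta d,M)$-covering with $M=1+mT\ln(1/\vartheta)$. Take $\vartheta\le\varepsilon/(2LdT)$ and $\beta\le\varepsilon/(2TM)$.

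For case 3, put $r=\varepsilon/(2LT)$. The central controller picks a finite $(rk_j/2)$-net of $\{a:p(a\mid h)>0\}$. By density, this is an $rk_j$-net of $S_k(h)$. The MEF is bounded, and it is positive on this net. It is thus $(r,M_j)$-covering for a finite $M_j$ determined by the feedback. Use $\beta_j=\varepsilon/(2T(1+M_j))$ in block $j$ and sum as before. ∎

### B.4 Proof of Corollary 5.1

Put

$$Q=\Big\lfloor\frac d{101\varepsilon}\Big\rfloor,\qquad s=\frac dQ,\qquad\Delta=\frac s{256},\qquad k=\Big\lfloor\Big(\frac{\delta\rho}{12s}\Big)^2\Big\rfloor-1,$$

and let $G$ be the grid of spacing $\Delta$. For small $\varepsilon$ we have $101\varepsilon\le s\le102\varepsilon$, $Q\ge\max\{256,\sqrt{d/\varepsilon}\}$, and $k\ge\max\{6,c'k_\varepsilon\}$ for an absolute $c'>0$. Also $\Delta\le\varepsilon/2$ and $|G|=256Q\le3d/\varepsilon$.

Part 1 is (6) with block length $k_\varepsilon$, $r=\varepsilon/2$ and $M=0$.

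For part 2, take $c=c'/16$. If $w<2k+2$, then $s\sqrt w\le\sqrt2\,\delta\rho/12$, so (B.1) holds. The two-lane set then forces regret at least $L(s-\Delta)T/8>L\varepsilon T$, even for informed policies.

If $w\ge2k+2$, then $w>ck_\varepsilon$, so the hypothesis gives $B\le(d/\varepsilon)^{ck_\varepsilon}\le Q^{k/8}$. Theorem 5.2 forces regret at least $LsT/100>L\varepsilon T$. In both cases, Lemmas 3 and 4 show that $G$ resolves the hard sets within $\varepsilon/2$. ∎

### B.5 Proof of Theorem 5.4

Let $\mathcal K_j$ be the set of $L$-Lipschitz functions on $(U^{k_j},D)$ with minimum zero. By the Arzelà–Ascoli theorem, it is compact in the supremum norm. Put $\bar E_p:=E_p-\min E_p\in\mathcal K_j$.

LEMMA 5. *Let $\Phi:\mathcal K_j\to U^{k_j}$ be any map and let $\eta>0$. There is a finitely supported probability vector $p$ such that every $a$ in its support equals $\Phi(g_a)$ for some $g_a\in\mathcal K_j$ with $\|g_a-\bar E_p\|_\infty<\eta$.*

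PROOF. Cover $\mathcal K_j$ by open $\eta$-balls with centers $g_1,\dots,g_n\in\mathcal K_j$, and let $A=\{\Phi(g_i):i\le n\}$. For a probability vector $p$ on $A$,

$$e^{E_p(x)/\beta}=\max_{a\in A}p(a)e^{-LD(a,x)/\beta}.$$

This expression is continuous in $p$, uniformly in $x$, and is at least $e^{-Ldk_j/\beta}/|A|$. So $p\mapsto\bar E_p$ is continuous on the closed simplex.

The weights $\chi_i(p)=(\eta-\|g_i-\bar E_p\|_\infty)_+$ are continuous and have positive sum. Hence

$$\Psi(p)(a):=\frac{\sum_{i:\,\Phi(g_i)=a}\chi_i(p)}{\sum_i\chi_i(p)}$$

defines a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $p$. If $p(a)>0$, some $i$ has $\Phi(g_i)=a$ and $\chi_i(p)>0$. Take $g_a=g_i$. ∎

PROOF OF THEOREM 5.4. Let $\sigma$ be an informed block policy with regret at most $R^*(S,k)+\varepsilon/2$, and put $\eta=\varepsilon/(4T)$. The local controller maintains surrogate costs $g^1,\dots,g^{j-1}$ on which $\sigma$ produces the current history $h$.

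In block $j$, it applies Lemma 5 to $\Phi(g)=\sigma_j(g^1,\dots,g^{j-1},g)\in S_k(h)$ and sends the resulting $p$. When PPC chooses $a$, it sets $g^j=g_a$. This preserves the invariant and uses only $S$ and the observed actions.

By Lemma 2, for every $\mathbf v\in S$,

$$C_j(u^j)-C_j(v^j)\le E_p(u^j)-E_p(v^j)\le g^j(u^j)-g^j(v^j)+2\eta.$$

The sequence $\mathbf u$ is exactly the output of $\sigma$ on the admissible costs $g^1,g^2,\dots$. Summing over blocks therefore bounds the regret of PPC by the regret of $\sigma$ plus $2\eta T$, which is at most $R^*(S,k)+\varepsilon$. ∎
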